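# Exit Times and the Choice of Minima in Federated Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated averaging (FedAvg), $Q$ clients each take $E$ stochastic gradient steps of size $\eta$ before their weights are averaged. Much is known about how fast FedAvg reaches a stationary point, but little about how long it stays at a local minimum or which minima it prefers. We answer both questions to exponential order for additive Gaussian gradient noise. For identical clients, we find the sharp value of $\eta E$ below which local steps leave the exit exponent unchanged. For long rounds, heterogeneous clients, and minima that are sharp relative to the surrounding landscape, we compute the exponent exactly. Escape is then driven by a vanishing fraction of the clients. For an isolated well, the exponent is determined by the worst client's loss on balls around the minimum. The same quantity governs the stationary distribution, so FedAvg can favor a wide minimum over an arbitrarily deeper narrow one. Treating the server update as a normal random variable overestimates the exponent by an unbounded factor.

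## 1. Introduction

Federated learning trains one model on data held by many clients. Its basic algorithm is FedAvg (McMahan et al., 2017), in which each client runs stochastic gradient descent (SGD) on its own loss and a server periodically averages the results.

Local steps were introduced to save communication, but they also change the model that is found. Lin et al. (2020) observed that local steps can give better test accuracy than synchronizing at every step. Convergence rates do not explain this, since they do not distinguish one local minimum from another.

For SGD, such questions are studied through exit times and stationary distributions. Overman and Klabjan (2025) began this program for FedAvg. They modeled the server weights by a stochastic differential equation (SDE), assuming normally distributed server updates. From a single variate quadratic example, they suggested that a larger $E$ may help FedAvg leave poorly generalizing minima, and they left first exit times as future work.

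We study exit times of the algorithm itself, with no normal approximation of the server update. Let $\epsilon$ be the temperature of one client. Synchronized SGD leaves a well of depth $\Delta$ after about $\exp(Q\Delta/\epsilon)$ steps, whatever its width. In the long-round setting of Section 4.2, the time $\tau$ that FedAvg needs to move a distance $R$ satisfies

$$\log \mathbb E\tau\asymp\frac1\epsilon\left(\Gamma(0)+\frac{Q}{\sqrt{\eta E}}\int_0^R\sqrt{\Gamma(r)}\,dr\right)$$

with universal constants. For an isolated well, $\Gamma(r)$ is the depth left to the worst client after the worst perturbation of the weights of size $r$.

This paper makes four contributions.

1. For identical clients with $-\mu I\preceq\nabla^2F\preceq LI$, the exit exponent equals that of synchronized SGD when $\eta E\le\frac1{2L}\log(1+L/\mu)$. This threshold is optimal for every $Q\ge2$.
2. For long rounds, we give the exact exponent behind the formula above. The result covers heterogeneous clients, every dimension $d\ge2$, and every relative growth of $Q$ and $\eta E$.
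3. We find the relative stationary weights of isolated wells. For truncated quadratic wells and $1\ll\eta E\ll Q^2$, FedAvg ranks minima by $\Delta/\sqrt{\lambda_{\max}}$, where $\lambda_{\max}$ is the top Hessian eigenvalue. Synchronized SGD ranks them by $\Delta$.
4. We show that normal server updates with the correct mean and covariance give an exponent of the wrong order, even as $Q\to\infty$.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the main results. Section 5 examines the normal approximation, and Section 6 works out the truncated quadratic case. Proofs are in Appendix A.

## 2. Related Work

Exit times under small noise are described by the theory of Freidlin and Wentzell (2012), which Kifer (1990) extended to discrete time. Azizian et al. (2024; 2025) used this theory to find the long-run distribution and global convergence time of SGD. With additive isotropic Gaussian noise, those exponents depend on loss values and not on widths. Our variational formula, Theorem 4.1, is an instance of Kifer's approach. The new content lies in the results that follow it.

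Known width effects for SGD use other kinds of noise. Xie et al. (2021) let the covariance follow the Hessian. Nguyen et al. (2019) use heavy tails, and Wang et al. (2022) show that with clipped heavy tails the exit time depends on the number of large jumps needed to cross a basin. In our analysis, escaping clients play the role of those jumps, although the noise is Gaussian. Baldassi et al. (2016) proposed coupling replicas of a model in order to favor wide regions. The profile $\Gamma$ combines the sharpness measure of Keskar et al. (2017) and Foret et al. (2021) with the worst-client objective of Mohri et al. (2019).

Most theory for FedAvg concerns convergence rates (Woodworth et al., 2021; Glasgow et al., 2022; Patel et al., 2024). Besides Overman and Klabjan (2025), the closest work is by Gu et al. (2023), who derive an SDE for local SGD near a manifold of minimizers and find a stronger drift toward flat regions. Lim et al. (2025) obtain an implicit regularizer by expanding in the step size. These analyses do not treat transitions between basins. We know of no earlier exit time law for FedAvg.

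## 3. Continuous-Time Formulation

Client $k\in\{1,\dots,Q\}$ has loss $F^k:\mathbb R^d\to\mathbb R$. Given server weights $W_n$, it sets $w^k_0=W_n$, and one round is

$$w^k_{i+1}=w^k_i-\eta\big(\nabla F^k(w^k_i)+\sigma N^k_i\big),\qquad W_{n+1}=\frac1Q\sum_{k=1}^Q w^k_E .$$

The $N^k_i$ are independent standard normal vectors, drawn afresh in each round. This is the client model of Overman and Klabjan with isotropic noise, equal client weights, and server learning rate one.

Define the round length $T=\eta E$ and the temperature $\epsilon=\eta\sigma^2/2$. The iterates of client $k$ have exactly the law of $X_0,X_\eta,\dots,X_T$, where

$$dX_t=-\nabla F^k\big(X_{\eta\lfloor t/\eta\rfloor}\big)\,dt+\sqrt{2\epsilon}\,dB_t .\tag{1}$$

The *action* of a path $\varphi$ on $[0,t]$ for a loss $F$ is

$$I_F(\varphi)=\frac14\int_0^t|\dot\varphi+\nabla F(\varphi)|^2=F(\varphi_t)-F(\varphi_0)+\frac14\int_0^t|\dot\varphi-\nabla F(\varphi)|^2 .\tag{2}$$

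It is infinite if $\varphi$ is not absolutely continuous. Following the gradient flow $\Phi_t$ is free, and following the ascent flow costs the increase in $F$.

We use one standard fact, the large deviation principle (LDP). Fix $t$ and a loss $F$ with Lipschitz gradient. If $\eta,\epsilon\to0$ and $X_0\to x$, then for open $O$ and closed $C$ in the space of continuous paths on $[0,t]$,

$$\liminf\epsilon\log\mathbb P(X\in O)\ge-\inf_O I_F,\qquad \limsup\epsilon\log\mathbb P(X\in C)\le-\inf_C I_F,$$

with infima over paths from $x$. This follows from Schilder's theorem, the contraction principle, and exponential equivalence of (1) with the undiscretized SDE (Dembo and Zeitouni, 1998, Sections 4.2, 5.2 and 5.6). It holds jointly for finitely many clients and rounds, with the actions added. Taking subsequences gives uniformity over compact sets of starting points.

We write $\mathbb B(a,r)$ for a closed ball. A *domain* is a bounded open set $D$ equal to the interior of its closure. Its exit time is $\tau=\min\{n:W_n\notin D\}$.

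## 4. Exit Time Analysis

### 4.1. Rounds of fixed length

Let $\Theta(x)=\frac1Q\sum_k\Phi^k_T(x)$ be the noiseless round map. The cost of moving the server from $x$ to $y$ in one round is

$$J(x,y)=\inf\Big\{\sum_{k}I_{F^k}(\varphi^k):\ \varphi^k_0=x,\ \ \frac1Q\sum_k\varphi^k_T=y\Big\}.$$

**Theorem 4.1.** *Fix $Q$, $T$, and losses with Lipschitz gradients. Let $a$ be an asymptotically stable fixed point of $\Theta$, and let $D\ni a$ be a domain contained in its basin of attraction. As $\eta,\epsilon\to0$,*

$$\epsilon\log\mathbb E_a\tau\to\mathcal U:=\inf\Big\{\sum_{n=1}^NJ(x_{n-1},x_n):\ N\ge1,\ x_0=a,\ x_N\notin D\Big\}.$$

*Proof.* See Section A.1.

Suppose now that all clients have the same loss $F$, and put $\Delta=\min_{\partial D}F-F(a)$. Synchronized SGD has temperature $\epsilon/Q$, so its exponent is $Q\Delta$. The next theorem says when local steps change this value.

**Theorem 4.2.** *In the setting of Theorem 4.1, let $F^k=F$ for all $k$. Assume that $F+\frac\mu2|x|^2$ and $\frac L2|x|^2-F$ are convex, where $L,\mu>0$, and put*

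$$T_*=\frac1{2L}\log\Big(1+\frac L\mu\Big).$$

*(a) Always $\mathcal U\le Q\Delta$. If $T\le T_*$, then $\mathcal U=Q\Delta$.*

*(b) There are $F$ and $D$ satisfying these assumptions for which $\mathcal U<Q\Delta$ whenever $T>T_*$ and $Q\ge2$.*

*(c) Suppose that $F$ is $C^2$ and attains its minimum over $\partial D$ at a strict saddle joined to $a$ by a gradient line. Then for each $Q\ge2$ we have $\mathcal U<Q\Delta$ for all large $T$.*

*Proof.* See Section A.2.

Below $T_*$, it is optimal for all clients to climb together. Above it, sending them along different paths can be cheaper. We next find how much cheaper.

### 4.2. Long rounds

**Assumption 4.3.** The parameters satisfy $\eta\to0$, $\epsilon\to0$, $Q\to\infty$, $T\to\infty$ and $\epsilon\log T\to0$.

This is a joint limit with no relation imposed between $Q$ and $T$. For example, one may fix $\sigma$ and take $E\approx\eta^{-s}$ for any $s>1$.

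**Assumption 4.4.** We have $d\ge2$. The clients form finitely many groups, and the fraction in group $j$ tends to $p_j>0$. A client $k$ in group $j$ has loss $F^k=\Psi^j+f^k$, where:

- $\Psi^j$ is a fixed $C^2$ function that vanishes outside $\mathbb B(0,\rho)$. Its critical set is a finite union of sets, each connected by Lipschitz paths.
- $f^k$ is any $C^1$ function, possibly depending on the parameters, with $\sqrt T\max_k\|\nabla f^k\|_\infty\to0$.

The loss thus consists of sharp features on a slowly varying background. By rescaling, this covers $f(x)+\Psi^j(x/w)$ for any fixed $f$ with bounded gradient, when $\eta\ll w^2\ll T\ll1$. The rescaling keeps $\epsilon$ and replaces $\eta,T$ by $\eta/w^2,T/w^2$.

**Assumption 4.5.** Each $\Psi^j$ has a nondegenerate local minimum $a_j$ with gradient flow basin $\mathcal B_j$, and $a=\sum_jp_ja_j$ lies in $\mathcal O=\bigcap_j\mathcal B_j$.

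We call $a$ a *consensus point*. A long noiseless round started in $\mathcal O$ ends near $a$.

Let $g_j(x)$ be the infimum of $I_{\Psi^j}$ over paths of any duration from $x$ to $\{|y|\ge\rho\}$. Put $R_*=\operatorname{dist}(a,\mathcal O^c)$ and

$$G(x)=\min_jg_j(x),\qquad\Gamma(r)=\min_{|x-a|\le r}G(x),\qquad q=\frac Q{\sqrt T}.$$

For $0<R\le R_*$, define

$$\ell(\gamma,r)=\min_{m\in\{1,2,\dots\}}\Big\{m\gamma+\frac{q^2r^2}{4m}\Big\},\qquad \mathcal V(R)=\inf_{0=r_0<r_1<\dots<r_N=R}\ \sum_{n=1}^N\ell\big(\Gamma(r_{n-1}),r_n\big),\tag{3}$$

where the infimum also runs over $N$.

**Theorem 4.6.** *Let Assumptions 4.3–4.5 hold. Let $D\ni a$ be a domain with $\overline D\subset\mathcal O$, and put $R=\operatorname{dist}(a,D^c)$. Uniformly over $x\in D$,*

$$\epsilon\log\mathbb E_x\tau=(1+o(1))\,\mathcal V(R).$$

*Moreover, $\epsilon\log\tau/\mathcal V(R)\to1$ in probability.*

*Proof.* See Section A.6.

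Formula (3) describes the escape. In one round, $m$ clients leave their well, at cost $\gamma$ each, and travel a distance $Qr/m$. The others return to their minima, so the average lands at distance $r$ from $a$. All clients start the next round from that point, where leaving may be cheaper, and the process repeats.

**Corollary 4.7.** *For $0<R\le R_*$, let*

$$\mathcal A=\int_0^R\sqrt{\Gamma(r)}\,dr,\qquad \mathcal K=\inf_{0=r_0<\dots<r_N=R}\ \sum_{n=1}^N r_n\sqrt{\Gamma(r_{n-1})}.$$

*Then $\mathcal A\le\mathcal K\le e\mathcal A$, and for every $q$,*

$$\max\{\Gamma(0),\,q\mathcal K\}\le\mathcal V(R)\le\tfrac43\Gamma(0)+2q\mathcal K .$$

*If $T/Q^2\to0$, then $\mathcal V(R)\sim Q\mathcal K/\sqrt T$. If $T/Q^2\to\infty$, then $\mathcal V(R)\to\Gamma(0)$.*

*Proof.* See Section A.7.

### 4.3. Long-run behavior

The *plateau* of $\Psi^j$ is the set of points joined to $\{|y|\ge\rho\}$ by a Lipschitz path of critical points. We call a consensus point *isolated* if each $\partial\mathcal B_j$ lies in the plateau of $\Psi^j$. The wells of different groups may still have different centers, shapes and depths.

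**Theorem 4.8.** *Let Assumptions 4.3 and 4.4 hold. At an isolated consensus point $a$,*

$$\Gamma(r)=-\max_j\ \max_{|x-a|\le r}\Psi^j(x),\qquad 0\le r\le R_* .\tag{4}$$

*Write $\mathcal V_a=\mathcal V(R_*)$. Let $b$ be another isolated consensus point, and let $K_a,K_b$ be compact neighborhoods of $a,b$ inside their respective sets $\mathcal O$. Any stationary distribution $\pi$ of FedAvg satisfies*

$$\epsilon\log\frac{\pi(K_a)}{\pi(K_b)}=\mathcal V_a-\mathcal V_b+o(1+q).$$

*Proof.* See Section A.8.

A stationary distribution exists, for instance, when every $f^k$ is the same small positive multiple of $\sqrt{1+|x|^2}$.

The fractions $p_j$ enter (4) only through the location of $a$. A minimum that is narrow or shallow for one group therefore receives little weight, however well it fits the others.

## 5. On Normal Approximation of the Server Update

The server update is an average of $Q$ independent vectors, which suggests treating it as normal. Let $\widetilde W_n$ be the Markov chain whose transition from $x$ is normal, with the mean and covariance of one FedAvg round from $x$. Let $\widetilde\tau$ be its exit time from $D$.

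**Theorem 5.1.** *In the setting of Theorem 4.6, suppose that $f^k=0$ and $T/\log(1/\epsilon)\to\infty$. For some $c>0$, eventually $\epsilon\log\mathbb E_x\widetilde\tau\ge cQ$. Hence*

$$\frac{\log\mathbb E_x\widetilde\tau}{\log\mathbb E_x\tau}\ge c'\min\{Q,\sqrt T\}\to\infty .$$

*Proof.* See Section A.9.

The clients that cause an exit are too rare to affect the first two moments to leading order. A central limit theorem for the server update therefore cannot justify using a normal model for exit times.

## 6. Analysis in the Truncated Quadratic Case

Let all clients share the sharp part

$$\Psi(x)=-\sum_i\Delta_i\Big(1-\frac{(x-a_i)^\top U_i(x-a_i)}{6\Delta_i}\Big)_+^3,$$

a finite sum with $\Delta_i>0$, $U_i\succ0$ and disjoint supports. Well $i$ has depth $\Delta_i$ and Hessian $U_i$ at its center, which is an isolated consensus point. Let $\lambda_i$ be the largest eigenvalue of $U_i$. By (4),

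$$\Gamma(r)=\Delta_i\Big(1-\frac{\lambda_ir^2}{6\Delta_i}\Big)^3,\qquad R_*=\sqrt{6\Delta_i/\lambda_i}.$$

Substituting $r=sR_*$ gives $\mathcal K=\kappa\Delta_i/\sqrt{\lambda_i}$ for an absolute constant $\kappa$. The bounds $\mathcal A\le\mathcal K\le R_*\sqrt{\Delta_i}$ give $1.4<\kappa<2.5$. As $D$ exhausts well $i$, the exponents are as follows.

| Round length | $\epsilon\log\mathbb E\tau$ |
|---|---|
| $\eta E\le T_*$, with $Q,T$ fixed and $f^k=0$ | $Q\Delta_i$ |
| $1\ll\eta E\ll Q^2$ | $\kappa\,Q\Delta_i/\sqrt{\eta E\lambda_i}$ |
| $\eta E\gg Q^2\gg1$ | $\Delta_i$ |

In the middle range, FedAvg leaves well $i$ like synchronized SGD with only $\kappa Q/\sqrt{\eta E\lambda_i}$ clients. By Theorem 4.8, a well with larger $\Delta_i/\sqrt{\lambda_i}$ then has exponentially larger stationary mass.

Changing the batch size of SGD does not reproduce this. The diffusion model of synchronized SGD has stationary density proportional to $e^{-QF/\epsilon}$, so at low temperature it favors the deeper well for every $Q$.

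## 7. Conclusion

Local steps leave the exit exponent of identical clients unchanged up to a sharp threshold on $\eta E$. With long rounds, a few clients can pull the average out of a sharp minimum, and FedAvg weighs isolated minima by their worst-client sharpness profile. The preference for width disappears again when $\eta E\gg Q^2$.

These results concern exponential orders under additive isotropic Gaussian noise, with server learning rate one. The explicit long-round law needs the separation of scales in Assumption 4.4. We do not treat state-dependent noise or partial participation, and we prove no bound on test error.

## Impact Statement

This work is theoretical. It uses no data and proposes no new system.

## A. Proofs

Constants $c,C>0$ may change between lines and never depend on the parameters being sent to a limit. Estimates hold once those parameters are far enough along the limit.

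### A.1. Proof of Theorem 4.1

Adding one affine function of time to all $Q$ paths shows that $\sqrt J$ is Lipschitz. Also $J(x,\Theta(x))=0$. For fixed $N$, the vector $(W_1,\dots,W_N)$ satisfies the LDP with cost $\sum_nJ(x_{n-1},x_n)$. Fix $\delta>0$.

*Upper bound.* Since $D$ is a domain, some sequence from $a$ to the complement of $\overline D$ costs less than $\mathcal U+\delta$. Choose finitely many points $x'\in D$ such that each $x\in\overline D$ has $J(x,\Theta(x'))<\delta$ for one of them. From $\Theta(x')$, follow the orbit of $\Theta$ until a step to $a$ costs less than $\delta$. Concatenating these sequences, the LDP gives an $N$ with

$$\inf_{x\in D}\mathbb P_x(\tau\le N)\ge e^{-(\mathcal U+4\delta)/\epsilon}.$$

Thus $\mathbb E_a\tau\le Ne^{(\mathcal U+4\delta)/\epsilon}$.

*Lower bound.* Let $D'=\{x:\operatorname{dist}(x,D^c)>\delta'\}$ and $H=\mathbb B(a,\delta')$. By continuity of $J$, for small $\delta'$ every sequence from $H$ to the complement of $D'$ costs at least $\mathcal U-\delta$. So for fixed $N$, the probability of leaving $D'$ within $N$ rounds from $H$ is at most $e^{-(\mathcal U-2\delta)/\epsilon}$.

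Some iterate $\Theta^{N_0}$ maps $\overline{D'}$ into $\mathbb B(a,\delta'/2)$. The probability of spending $N$ consecutive rounds in $D'\setminus H$ is therefore at most $e^{-c\lfloor N/N_0\rfloor/\epsilon}$. Taking $N$ large, each excursion from $H$ leaves $D'$ with probability at most $2e^{-(\mathcal U-2\delta)/\epsilon}$. Hence $\mathbb E_a\tau\ge\frac12e^{(\mathcal U-2\delta)/\epsilon}$. ∎

### A.2. Proof of Theorem 4.2

*(a)* For $y\in D$, consider the sequence $a,\Phi_{NT}(y),\dots,\Phi_T(y),y$. If all clients follow the ascent flow, (2) shows that it costs at most $Q(F(y)-F(a))+o(1)$ as $N\to\infty$. Letting $y$ approach a minimizer of $F$ on $\partial D$ gives $\mathcal U\le Q\Delta$.

Now let $T\le T_*$. Let $z_t$ be the ascent flow from $x$, let $\varphi$ be any path from $x$, and put $u=\dot\varphi-\nabla F(\varphi)$. The upper curvature bound gives $\frac d{dt}|\varphi-z|\le L|\varphi-z|+|u|$. By Gronwall's inequality and Cauchy–Schwarz,

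$$|\varphi_T-z_T|^2\le S\int_0^T|u|^2,\qquad S=\frac{e^{2LT}-1}{2L}.$$

The condition $T\le T_*$ is equivalent to $S\le1/(2\mu)$. So (2) gives $I_F(\varphi)\ge h(\varphi_T)$, where

$$h(y)=F(y)-F(x)+\frac\mu2|y-z_T|^2 .$$

The function $h$ is convex. Averaging over clients gives $h(y)\le J(x,y)/Q$, and the gradient flow gives $h(\Phi_T(x))\le0$. Therefore

$$F(y')-F(x)\le J(x,y)/Q\tag{5}$$

for every $y'$ on the segment from $\Phi_T(x)$ to $y$. The same holds on the gradient line from $x$ to $\Phi_T(x)$, where $F$ decreases.

Take a sequence from $a$, stopped at its first point outside $D$. Apply (5) with $y'=x_n$ to every step except the last. In the last step, the curve just described crosses $\partial D$, and we take $y'$ there. The sum telescopes to give $\mathcal U\ge Q\Delta$.

*(b)* Take $d=1$ and $F$ even, with $F'(x)=Lx$ on $[0,1]$ and $F'(x)=L-\mu(x-1)$ for $x\ge1$. Let $a=0$, $b=1+L/\mu$ and $D=(-b,b)$.

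For small $s>0$, let $z_t$ be the ascent trajectory with $z_{T-s}=1$. In a round started at $z_0$, let two clients follow

$$\dot\varphi^\pm=F'(\varphi^\pm)\pm\theta e^{L(T-t)},$$

and let the others follow $z$. For small $\theta>0$, both paths stay in $(-1,1)$ up to time $T-2s$, and all endpoints $y_k$ lie in $(1,b)$.

The difference $v=\varphi^+-\varphi^-$ satisfies $\dot v=Lv+2\theta e^{L(T-t)}$ until time $T-2s$, and $\dot v\ge-\mu v$ afterward. Hence $v_T\ge2\theta S_s$, where $S_s\to S$ as $s\to0$. Let $\bar y$ be the mean endpoint. Since $F''=-\mu$ on $(1,b)$, (2) gives

$$\sum_kI_F(\varphi^k)-Q\big(F(\bar y)-F(z_0)\big)=\frac{\theta^2S}2-\frac\mu2\sum_k(y_k-\bar y)^2\le\theta^2\Big(\frac S2-\mu S_s^2\Big).$$

If $T>T_*$, then $S>1/(2\mu)$, so this is negative for small $s$. Use the ascent flow from near $0$ to $z_0$ before this round, and from $\bar y$ toward $b$ after it. This gives $\mathcal U<Q\Delta$.

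*(c)* Choose $y$ on the gradient line, close enough to the saddle that $\nabla^2F(y)$ has a negative eigenvalue. There are points $y\pm v$ in the basin of $a$ with $F(y+v)+F(y-v)<2F(y)$.

For any $y'$ in the basin, the least action from $a$ to $y'$ in time $T$ tends to $F(y')-F(a)$ as $T\to\infty$, by following the ascent flow. Send two clients to $y\pm v$ and the rest to $y$. For large $T$, this gives $J(a,y)<Q(F(y)-F(a))$. Then let all clients ascend toward the saddle. ∎

### A.3. One client in a long round

From now on, Assumptions 4.3–4.5 hold. In this subsection, fix a group and write $\Psi=\Psi^j$ and $g=g_j$. By definition,

$$g(\varphi_0)\le g(\varphi_t)+I_\Psi(\varphi).\tag{6}$$

Applying (6) to segments shows that $g$ is Lipschitz. It is nondecreasing along the gradient flow.

A Lipschitz path of critical points, traversed slowly, has arbitrarily small action. Thus $g$ takes finitely many values on the critical set. Since $d\ge2$, it also follows that any given point outside $\mathbb B(0,\rho)$ can be reached from $x$ with action arbitrarily close to $g(x)$.

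Finally, $g>0$ on $\mathcal B_j$. Indeed, a path of small action follows the flow into a small neighborhood of $a_j$, and by (2) leaving that well has a fixed positive cost.

Let $\nu=\inf\{t:|X_t|\ge\rho\}$. We call the client a *runaway* if $\nu\le T$.

**Lemma A.1.** *Fix a compact $K\subset\mathcal B_j$ and $\delta,\Lambda>0$. The following hold uniformly over $x\in K$ and over clients in the group.*

*(i) $\mathbb P_x\big(\sup_{T/2\le t\le T}|X_t-a_j|>\delta\big)\le e^{-c/\epsilon}$.*

*(ii) If $|\xi|\le\Lambda/\sqrt T$, then*

$$\mathbb E_x\big[e^{\xi\cdot(X_T-a_j)/\epsilon};\ \nu\le T\big]\le e^{(T|\xi|^2-g(x)+o(1))/\epsilon}.$$

*(iii) If $\rho+3\le|y|\le\Lambda\sqrt T$, then*

$$\mathbb P_x(|X_T-y|\le1)\ge e^{-(g(x)+|y|^2/(4T)+o(1))/\epsilon}.$$

*Proof.* Choose $\beta>0$ tending to zero with $\sqrt T\|\nabla f^k\|_\infty\le\beta$. Girsanov's theorem and Hölder's inequality show that every nonnegative path functional $Y$ satisfies

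$$\mathbb E^{f}Y\le e^{\beta/(4\epsilon)}\big(\mathbb E^0Y^{1+\beta}\big)^{1/(1+\beta)}.$$

Here $\mathbb E^f$ and $\mathbb E^0$ refer to (1) with and without the background. The inequality also holds with the two laws exchanged. So we may assume $f^k=0$.

For a fixed $t_1\ge1$, split $[0,T]$ at multiples of $\eta$ into at most $T$ blocks with lengths in $[t_1,3t_1]$. By the LDP, a block started in a fixed compact set deviates from the gradient flow by more than a given amount with probability at most $e^{-c/\epsilon}$. Recall also that $T=e^{o(1/\epsilon)}$.

*(i)* Choose $\delta'<\delta$ so that $\mathbb B(a_j,\delta')\subset\mathcal B_j$ and the flow from this ball stays in $\mathbb B(a_j,\delta/2)$. Choose $t_1$ so that, after time $t_1$, the flow from $K\cup\mathbb B(a_j,\delta')$ lies in $\mathbb B(a_j,\delta'/2)$. The event in (i) requires a first block that deviates by more than $\delta'/2$. A union bound proves the claim.

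*(ii)* We first bound $\mathbb P_x(\nu\le T)$. Fix $\alpha\in(0,1)$. Let $\mathcal C$ be the finite set of values of $g$ at critical points of $\Psi$. Let $\chi(s)$ be the Lebesgue measure of $\{u\in[0,s]:\operatorname{dist}(u,\mathcal C)>\alpha\}$, and put $\tilde g=\chi\circ g$. Then $\tilde g\ge g-2|\mathcal C|\alpha$, and $\tilde g$ also satisfies (6).

For a block started in $\mathbb B(0,\rho)$, let $Z$ be the initial value of $\tilde g$ minus its final value. Let $Z'\ge Z$ be the initial value minus the minimum over the block. The variable $Z'$ is bounded, and by (6) it is at most the action. The LDP upper bound therefore gives $\mathbb Ee^{Z'/\epsilon}\le e^{o(1)/\epsilon}$.

Next we show that $\mathbb P(Z>0)\le e^{-c/\epsilon}$. On the set where $\operatorname{dist}(g,\mathcal C)\ge\alpha/2$, the gradient of $\Psi$ is bounded away from zero. Since $\Psi$ is bounded, we can choose $t_1$ so that every flow line visits, within time $t_1$, a point where $|g-\gamma|<\alpha/2$ for some $\gamma\in\mathcal C$.

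As $g$ is nondecreasing along the flow, the initial value of $\tilde g$ is at most $\chi(\gamma)$. Near the final point of the flow, $g\ge\gamma-\alpha$, and so $\tilde g\ge\chi(\gamma)$. Thus $Z>0$ requires a fixed deviation from the flow, which proves the bound.

Hölder's inequality now gives

$$\mathbb Ee^{(1-\alpha)Z/\epsilon}\le1+\big(\mathbb Ee^{Z'/\epsilon}\big)^{1-\alpha}\,\mathbb P(Z>0)^\alpha\le1+e^{-c/\epsilon}.$$

If $\nu$ falls in block $n$, the first $n$ blocks start in $\mathbb B(0,\rho)$ and $Z_1+\dots+Z_{n-1}+Z_n'=\tilde g(x)$. Apply Markov's inequality and the Markov property, and sum over $n$:

$$\mathbb P_x(\nu\le T)\le T\,(1+e^{-c/\epsilon})^T\,e^{(-(1-\alpha)\tilde g(x)+o(1))/\epsilon}.$$

Since $\alpha$ is arbitrary, $\mathbb P_x(\nu\le T)\le e^{(-g(x)+o(1))/\epsilon}$.

On $\{\nu\le T\}$, the drift vanishes at most one step after the last visit to $\mathbb B(0,\rho)$. Hence

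$$\xi\cdot(X_T-a_j)\le C|\xi|+\sqrt{2\epsilon}\max_{\nu\le s\le T}\xi\cdot(B_T-B_s).$$

Given the past at time $\nu$, the maximum has the law of the absolute value of a centered normal variable with variance $|\xi|^2(T-\nu)$. The conditional exponential moment is thus at most $2e^{(C|\xi|+T|\xi|^2)/\epsilon}$. Since $|\xi|\to0$, (ii) follows.

*(iii)* Put $v=y/|y|$. By the LDP lower bound, with probability at least $e^{-(g(x)+\alpha)/\epsilon}$ the client is within distance one of $(\rho+3)v$ at a grid time $t_0\le C_\alpha$.

While it stays in the half-space $\{x':x'\cdot v>\rho\}$, it moves as $\sqrt{2\epsilon}B$. Put $t=T-t_0$. By reflection, the density of going from $x'$ to $y'$ in time $t$ without leaving the half-space is

$$(4\pi\epsilon t)^{-d/2}\,e^{-|y'-x'|^2/(4\epsilon t)}\big(1-e^{-h_0h_1/(\epsilon t)}\big),$$

where $h_0,h_1$ are the distances of $x',y'$ to its boundary. For $y'\in\mathbb B(y,1)$, we have $h_0,h_1\ge2$ and $|y'-x'|\le|y|$. The first and third factors are at least $e^{-o(1)/\epsilon}$. Integrate over $y'$ and let $\alpha\to0$. ∎

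The drift is bounded, so $\mathbb E_x|X_T|^4\le CT^4$. With (i) and Cauchy–Schwarz, this gives, uniformly on $K$,

$$\mathbb E_x|X_T-a_j|\to0.\tag{7}$$

### A.4. One round of FedAvg

The function $\ell$ is nondecreasing in both arguments. For $\gamma,r,s,s'>0$,

$$\max\{\gamma,\,qr\sqrt\gamma\}\le\ell(\gamma,r)\le\gamma+qr\sqrt\gamma,\qquad\ell(s\gamma,s'r)\le\max\{s,s'^2\}\,\ell(\gamma,r).\tag{8}$$

For the first upper bound, take $m=\lceil qr/(2\sqrt\gamma)\rceil$.

**Lemma A.2.** *Fix a compact $K\subset\mathcal O$, radii $0<r_-<r_+$ and $\delta>0$. Uniformly over $x\in K$, $r\in[r_-,r_+]$ and $|y-a|\le r$,*

$$\mathbb P_x(|W_1-a|\ge r)\le e^{-(1-\delta)\ell(G(x),r)/\epsilon},\tag{9}$$

$$\mathbb P_x(|W_1-y|\le\delta)\ge e^{-(1+\delta)\ell(G(x),r)/\epsilon}.\tag{10}$$

*Proof.* Write $\gamma=G(x)$ and $\ell=\ell(\gamma,r)$. By (8), $c(1+q)\le\ell\le C(1+q)=o(Q)$. Let $Y_k=X^k_T-a_{j(k)}$, where $j(k)$ is the group of client $k$. Let $M$ be the number of runaways.

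*Proof of (9).* Fix a small $\alpha>0$ and put $r'=(1-\alpha)r$. Since $\frac1Q\sum_ka_{j(k)}\to a$, the event in (9) is covered by a fixed finite number of events

$$H_v=\Big\{v\cdot\sum_kY_k\ge Qr'\Big\},\qquad|v|=1 .$$

If $M=0$, all $Y_k$ are bounded. Then $H_v$ forces a fixed fraction of the clients to have $|Y_k|>r'/2$. By Lemma A.1(i) and independence, this has probability at most $2^Qe^{-cQ/\epsilon}\le e^{-\ell/\epsilon}$.

For $M\ge1$, put $\Lambda=2\max_K\sqrt G$. Take $\lambda\in[0,\Lambda]$ and $s=(1-\alpha)\gamma-\lambda^2$. For any fixed $\delta_1>0$, we claim that

$$\mathbb E_x\exp\Big(\frac{\lambda\,v\cdot Y_k/\sqrt T+s\mathbf 1\{k\text{ is a runaway}\}}\epsilon\Big)\le\exp\Big(\frac{2\Lambda\delta_1}{\epsilon\sqrt T}\Big).\tag{11}$$

Split the expectation into three cases:

- No runaway and $|Y_k|\le\delta_1$. This contributes at most $e^{\Lambda\delta_1/(\epsilon\sqrt T)}$.
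- No runaway and $|Y_k|>\delta_1$. By Lemma A.1(i), this contributes at most $e^{(C/\sqrt T-c)/\epsilon}$.
- Runaway. By Lemma A.1(ii) and $g_{j(k)}(x)\ge\gamma$, this contributes at most $e^{(-\alpha\gamma+o(1))/\epsilon}$.

The last two terms total at most $e^{-c/\epsilon}$. This is below $\Lambda\delta_1/(\epsilon\sqrt T)$ because $\epsilon\log T\to0$, and (11) follows.

Choose $\delta_1$ so small that $2q\Lambda\delta_1\le\alpha\ell$, which (8) permits. Multiplying (11) over clients and using Markov's inequality gives

$$-\epsilon\log\mathbb P_x(H_v,\ M=m)\ge\lambda qr'-m\lambda^2+(1-\alpha)m\gamma-\alpha\ell .$$

Take $\lambda=\min\{\Lambda,qr'/(2m)\}$. Then

$$\lambda qr'-m\lambda^2\ge\min\Big\{\frac{q^2r'^2}{4m},\ qr'\sqrt\gamma\Big\}.$$

By (3) in the first case and (8) in the second, adding $(1-2\alpha)m\gamma$ gives at least $(1-2\alpha)\ell$. Thus

$$\mathbb P_x(H_v,\ M=m)\le e^{-((1-3\alpha)\ell+\alpha m\gamma)/\epsilon}.$$

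Sum over $m\ge1$ and over $v$, and take $\alpha<\delta/4$.

*Proof of (10).* If $|y-a|\le\delta/2$, the probability tends to one by (7). Otherwise, by monotonicity of $\ell$, we may assume $r=|y-a|$, decreasing $r_-$ to $\delta/2$ if needed.

Let $m$ attain the minimum in (3). By (8), $m\le C(1+q)=o(Q)$ and $q/m\le C$. The point $y'=Q(y-a)/m$ therefore satisfies $|y'|\to\infty$ and $|y'|\le C\sqrt T$.

Pick $m$ clients from a group with $g_j(x)=\gamma$. By Lemma A.1(iii), they all end within distance one of $y'$ with probability at least

$$\exp\Big(-\frac m\epsilon\Big(\gamma+\frac{q^2r^2}{4m^2}+o(1)\Big)\Big)=e^{-(1+o(1))\ell/\epsilon}.$$

They then contribute $y-a+o(1)$ to $W_1$. The remaining clients are independent of them, and by (7) their contribution tends to $a$ in probability. ∎

### A.5. Several rounds

**Lemma A.3.** *Fix $0<R<R_*$, a compact $K\subset\mathcal O$ and $\delta>0$.*

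*(i) There is an $N$ such that, for all $x\in K$ and $|y-a|\le R$,*

$$\mathbb P_x(|W_N-y|\le\delta)\ge e^{-(1+\delta)\mathcal V(R)/\epsilon}.$$

*(ii) For every sufficiently small fixed $r_->0$, the chain started in $H=\mathbb B(a,r_-)$ reaches distance at least $R$ from $a$ before returning to $H$ with probability at most $e^{-(1-\delta)\mathcal V(R)/\epsilon}$.*

*Proof.* The function $\Gamma$ is continuous, positive and nonincreasing on $[0,R]$. By (8), $\mathcal V(R)\asymp1+q$. Fix $\alpha$ small compared with $\delta$, and take $r_-<R$ so small that $\Gamma(r_-)\ge(1-\alpha)\Gamma(0)$.

*(i)* Take radii whose cost in (3) is at most $(1+\alpha)\mathcal V(R)$, and delete those in $(0,r_-)$. By (8), the cost grows by a factor of at most $(1-\alpha)^{-1}$. Each remaining step costs at least $c(1+q)$, so the number of steps is bounded independently of $q$.

For each intermediate radius $r_n$, choose a target $x_n\in\mathbb B(a,r_n)$ with $G(x_n)=\Gamma(r_n)$. The final target is $y$. Begin with one or more rounds aimed at $a$, so that the total number of rounds is a fixed $N$. By (7), these initial rounds succeed with probability tending to one.

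Apply (10) to each later round. Use a tolerance small enough that the chain stays in a compact subset of $\mathcal O$ and $G$ is within a factor $1+\alpha$ of its value at each target. By (8), the product of the probabilities is at least $e^{-(1+O(\alpha))\mathcal V(R)/\epsilon}$.

*(ii)* Take a finite grid from $r_-$ to $R$ on which successive values of $\Gamma$ have ratio at least $1-\alpha$. Consider an excursion that first reaches distance $R$ at round $N$. Put $r_0=0$, and for $n\ge1$ let $r_n$ be the largest grid point not exceeding $|W_n-a|$. Then $r_N=R$, and $G(W_n)\ge(1-\alpha)\Gamma(r_n)$ for $n<N$.

By (8) and (9), a given sequence of radii has probability at most $e^{-(1-2\alpha)\Sigma/\epsilon}$, where

$$\Sigma=\sum_{n=1}^N\ell(\Gamma(r_{n-1}),r_n).$$

We have $\Sigma\ge N\Gamma(R)$. We also have $\Sigma\ge\mathcal V(R)$, since keeping only the successive record radii does not increase the cost.

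If the grid has $n_0$ points, the total probability is at most

$$e^{-(1-3\alpha)\mathcal V(R)/\epsilon}\sum_{N\ge1}\big(n_0e^{-\alpha\Gamma(R)/\epsilon}\big)^N\le e^{-(1-3\alpha)\mathcal V(R)/\epsilon}.\qquad∎$$

### A.6. Proof of Theorem 4.6

Since $\overline D\subset\mathcal O$, we have $R<R_*$. Fix $R'\in(R,R_*)$. Because $D$ is a domain, some $y\notin\overline D$ has $|y-a|\le R'$. For small $\delta$, Lemma A.3(i) and the Markov property give

$$\sup_{x\in D}\mathbb E_x\tau\le Ne^{(1+\delta)\mathcal V(R')/\epsilon}.$$

Replacing the last radius in (3) shows that $\mathcal V(R')\le(R'/R)^2\mathcal V(R)$. Letting $\delta\downarrow0$ and $R'\downarrow R$ proves the upper bound on the mean. Markov's inequality gives the upper bound in probability.

By (7), $W_1\in H$ with probability tending to one. Lemma A.3(ii) then gives

$$\mathbb P_x(\tau\le n)\le o(1)+ne^{-(1-\delta)\mathcal V(R)/\epsilon}.$$

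Taking $n=\lfloor e^{(1-2\delta)\mathcal V(R)/\epsilon}\rfloor$ proves both lower bounds. ∎

### A.7. Proof of Corollary 4.7

Since $\Gamma$ is nonincreasing, $r_n\sqrt{\Gamma(r_{n-1})}\ge\int_{r_{n-1}}^{r_n}\sqrt\Gamma$. Thus $\mathcal K\ge\mathcal A$.

For the other direction, we use the random geometric sequence from online bidding (Chrobak et al., 2008). Let $u$ be uniform on $[0,1]$. Take the radii $e^{n+u}$, $n\in\mathbb Z$, that lie in $[\delta,R)$, followed by $R$. Each radius after the first is at most $e$ times its predecessor, so the expected cost is at most

$$e\delta\sqrt{\Gamma(0)}+e\,\mathbb E\sum_{n:\,e^{n+u}<R}e^{n+u}\sqrt{\Gamma(e^{n+u})}=e\delta\sqrt{\Gamma(0)}+e\mathcal A .$$

Letting $\delta\to0$ gives $\mathcal K\le e\mathcal A$.

The lower bound on $\mathcal V$ follows from (8). For the upper bound, thin any sequence of radii as follows. Keep $0$ and $R$, and keep an intermediate radius when its value of $\Gamma$ is at most a quarter of the last kept value.

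The values of $\Gamma$ at the starting radii of the new steps sum to at most $\frac43\Gamma(0)$. The new step ending at $r_n$ starts from a value at most $4\Gamma(r_{n-1})$. So (8) gives $\mathcal V\le\frac43\Gamma(0)+2q\mathcal K$.

The two limits also follow from (8). Use a fixed sequence that is nearly optimal for $\mathcal K$ when $q\to\infty$, and a single step when $q\to0$. ∎

### A.8. Proof of Theorem 4.8

By (2), $g_j\ge-\Psi^j$. Both functions vanish on the plateau. For $x\in\mathcal B_j\setminus\{a_j\}$, the ascent flow stays in $\mathcal B_j$ and accumulates at critical points other than $a_j$. These lie in $\partial\mathcal B_j$, hence in the plateau. Following this flow gives $g_j(x)\le-\Psi^j(x)$. By continuity, $g_j=-\Psi^j$ on $\overline{\mathcal B_j}$. This proves (4) and shows that $\Gamma(R_*)=0$.

For $R<R_*$, truncating or extending a sequence of radii gives

$$0\le\mathcal V_a-\mathcal V(R)\le\ell(\Gamma(R),R_*)\le C(1+q)\sqrt{\Gamma(R)}.\tag{12}$$

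Fix $\delta>0$. The sets $\mathcal O$ belonging to $a$ and $b$ are disjoint, since any point of such a set determines all the minima $a_j$. Let $H_a\subset K_a$ and $H_b\subset K_b$ be small balls around $a$ and $b$.

For the stationary chain, let $\Pi_{ab}$ be the probability that $W_0\in H_a$ and the next visit to $H_a\cup H_b$ is in $H_b$. Define $\Pi_{ba}$ likewise. The chain observed only on $H_a\cup H_b$ preserves the restriction of $\pi$, so $\Pi_{ab}=\Pi_{ba}$. Lemma A.3(ii) and (12), applied at $b$, give

$$\Pi_{ba}\le\pi(H_b)\,e^{-(\mathcal V_b-\delta(1+q))/\epsilon}.$$

For a lower bound, take $R$ close to the radius $R_*$ of $a$. By Lemma A.3(i), the chain can move from $H_a$ to a small neighborhood of a point where $G=\Gamma(R)$. By (10), one more round takes it into $H_b$, at additional cost at most

$$2\ell(2\Gamma(R),|b-a|)\le C(1+q)\sqrt{\Gamma(R)}.$$

Thus, for some fixed $N$,

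$$\pi(H_a)\,e^{-(\mathcal V_a+\delta(1+q))/\epsilon}\le\mathbb P_\pi(W_0\in H_a,\ W_N\in H_b)\le N\,\Pi_{ab}.$$

The second inequality holds because a passage from $H_a$ to $H_b$ must begin at one of the times $0,\dots,N-1$.

Stationarity and (7) give $\pi(H_a)\le\pi(K_a)\le2\pi(H_a)$, and likewise at $b$. These masses are positive because the transition density is positive. Combining the estimates,

$$\epsilon\log\frac{\pi(K_a)}{\pi(K_b)}\le\mathcal V_a-\mathcal V_b+3\delta(1+q).$$

Exchanging $a$ and $b$ gives the matching lower bound. ∎

### A.9. Proof of Theorem 5.1

On a small ball around the nondegenerate minimum $a_j$,

$$|x-\eta\nabla\Psi^j(x)-a_j|^2\le(1-c\eta)|x-a_j|^2 .$$

For $i\ge\lceil E/2\rceil$, let $u_i$ be the expectation of $|X_{i\eta}-a_j|^2$ on the event that the iterates with indices $\lceil E/2\rceil,\dots,i$ all lie in this ball. Then $u_{i+1}\le(1-c\eta)u_i+2d\epsilon\eta$.

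Lemma A.1(i) and the fourth moment bound control the complementary event. Uniformly over $x\in\overline D$,

$$\mathbb E_x|X_T-a_j|^2\le C\epsilon+Ce^{-cT}+CT^2e^{-c/\epsilon}\le C\epsilon .$$

So one FedAvg round has mean within $R/2$ of $a$ and covariance at most $(C\epsilon/Q)I$. A normal vector with these moments leaves $D$ with probability at most $2d\,e^{-cQ/\epsilon}$. Hence $\epsilon\log\mathbb E_x\widetilde\tau\ge cQ$.

By Theorem 4.6 and (8), $\epsilon\log\mathbb E_x\tau\le C(1+Q/\sqrt T)$. Dividing the two bounds completes the proof. ∎
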